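# No Kernel Makes Entropic Pseudo Mirror Descent Globally Convergent

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative updates along kernel-smoothed gradients keep a function estimate positive without projections. Since the objective is usually convex and a universal kernel can approximate any continuous function, one expects them to find the global minimum. We prove that no kernel guarantees this. For every continuous kernel on a domain containing a segment, and every initialization, there is a smooth convex objective with strictly positive minimizers on which entropic pseudo mirror descent stays suboptimal forever. For strongly convex problems with finitely many sample points, we find the sharp threshold between convergence and failure, in terms of the kriging weights of the kernel. For the Sobolev kernel, we show failure on a penalized Hawkes likelihood, and a tower-of-exponentials lower bound for least squares on a grid. Finally, a one-sided variant of the update converges globally for every universal kernel, still without projections.

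## 1 Introduction

Intensities and triggering functions of point processes must be nonnegative, and projecting onto this constraint in a reproducing kernel Hilbert space (RKHS) is expensive. Yang, Wang, Kiyavash and He [2019] proposed *pseudo mirror descent* to avoid the projection. Their method smooths the gradient with a kernel and takes an entropic mirror step. Its purpose is to be as cheap as a link function while keeping the guarantees of convex optimization. We ask for which kernels it does so.

### 1.1 Global Convergence: Existing Results

**Conditional guarantees.** The global rate of Yang et al. [2019, Theorem 6] assumes a Polyak–Łojasiewicz inequality and uniform alignment between the pseudo-gradient and the gradient. They derive the alignment from a positive lower bound on the spectrum of the kernel operator. No such bound holds on all of $\mathcal L_2[0,1]$, because the operator is compact. Chakraborty et al. [2020] also assume a Polyak–Łojasiewicz inequality. Methods that retain convexity use projections [Yang et al., 2017] or semidefinite models [Marteau-Ferey et al., 2020].

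**Failures of link functions.** A single neuron can have many local minima [Auer et al., 1995]. Softmax policy gradient with linear features can converge to a suboptimal action [Lin et al., 2025]. These examples use specially chosen finite-dimensional features, and do not rule out success with a well-chosen universal kernel.

**Slow escape.** Exact Bregman methods can linger near nonoptimal boundary points [Chen et al., 2024]. Softmax policy gradient can need exponential time [Li et al., 2023, Huang et al., 2026]. Closest to our methods is the work of Soudry et al. [2018] on the exponential loss. There, points outside the margin have summable loss, and degenerate data produce iterated logarithms. We use the first mechanism in Theorem 2(b), and the second is related to Theorem 5.

### 1.2 Our Contribution

Our main result, Theorem 4, shows that *every* continuous kernel fails on some smooth convex problem, from any prescribed initialization and with exact gradients. Since the iteration equals RKHS gradient descent with an exponential link, the result covers that method too.

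Theorem 2 gives the sharp threshold for finite problems. Every radial kernel in dimension at least two lies on the failing side. The Laplace kernel on the line lies on the convergent side, so Theorem 4 needs a construction with infinitely many scales. Theorem 5 treats natural objectives with the Sobolev kernel used by Yang et al. [2019]. Theorem 6 shows that their goal can be met by a different update.

## 2 Learning Positive Functions with Kernel Pseudo-Gradients

Let $\Omega\subset\mathbb R^d$ be compact, and give $C(\Omega)$ the supremum norm. For a convex $f$, consider

$$f^*=\inf\{f(x):x\in C(\Omega),\ x\ge0\}.$$

We call $f$ *smooth* if it has a Fréchet derivative $\mathrm Df$ that is Lipschitz on bounded sets. The derivative is a signed measure, normed by total variation. This allows both $\mathcal L_2$ gradients and the point masses that arise from data.

**Kernels.** A kernel is a continuous, symmetric, positive semidefinite function $K$ on $\Omega\times\Omega$. We write $K_t=K(t,\cdot)$, $\kappa=\max_tK(t,t)$, and $(K\nu)(t)=\int K_t\,\mathrm d\nu$. Its RKHS is $\mathcal H_K$, with norm $\|\cdot\|_K$. The kernel is *strictly positive definite* if all Gram matrices of distinct points are invertible. It is *universal* if $\mathcal H_K$ is dense in $C(\Omega)$.

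**The iteration.** From a continuous $x^{(0)}>0$, pseudo mirror descent computes

$$x^{(k+1)}=x^{(k)}\exp(-\eta_kg^{(k)}),\qquad g^{(k)}(t)=[\mathrm Df(x^{(k)})](x^{(k)}K_t).\tag{1}$$

This is Algorithm 1 of Yang et al. [2019], with the kernel embedding of their Example 2 and the divergence of their Example 4.

**Charges.** Put $\xi=x/x^{(0)}$, $\theta=\log\xi$ and $F(\theta)=f(x^{(0)}e^\theta)$. Then $\mathrm DF(\theta)=x\,\mathrm Df(x)$, and

$$\theta^{(k)}=-KM^{(k)},\qquad M^{(k)}=\sum_{l<k}\eta_l\,\mathrm DF(\theta^{(l)}).$$

We call the signed measure $M^{(k)}$ the *charge*.

### 2.1 Kriging Weights

**Definition 1** (Condenser number). *Let $K$ be strictly positive definite. For $b\in\Omega$ and a finite $S\subset\Omega$, write*

$$K_b=\sum_{s\in S}w_s(b,S)K_s+K_b^S,\qquad K_b^S=0\ \text{on }S.$$

*The $w_s(b,S)$ are the kriging weights. For a finite $T\subset\Omega$, set*

$$\Lambda(T)=\max_{b\in T,\ S\subset T\setminus\{b\}}\ \sum_{s\in S}\max\{w_s(b,S),0\}.$$

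Thus $\Lambda(T)\le1$ says that kernel interpolants of data in $[0,1]$ never exceed $1$ on $T$. This is a one-sided form of the condenser principle of potential theory [Beurling and Deny, 1959]. We have $K_b^S(b)>0$ for $b\notin S$, and integrating against the charge gives

$$\theta(b)=\sum_{s\in S}w_s(b,S)\,\theta(s)-\int K_b^S\,\mathrm dM.\tag{2}$$

Lowering the estimate on $S$ can therefore lower it at $b$. The restoring force at $b$ is multiplied by $x(b)$, so it weakens as this happens.

**Example 1** (Laplace kernel). For $K(s,t)=e^{-|s-t|}$ on the line, only the nearest neighbor of $b$ on each side has nonzero weight. Two neighbors at distances $a,a'$ have total weight $(\sinh a+\sinh a')/\sinh(a+a')$. A single neighbor has weight $e^{-a}$. Hence $\Lambda(T)<1$ for every finite $T$.

**Example 2** (Sobolev kernel). For $K(s,t)=1+\min\{s,t\}$ on $[0,1]$, the weights are nonnegative and sum to at most $1$. Equality holds when some point of $S$ lies to the left of $b$. Hence $\Lambda(T)=1$ whenever $|T|\ge2$.

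### 2.2 Pseudo Mirror Descent: Convergence and Failure

**Finitely many sample points.** A *finite problem on $T$* is an objective $f(x)=\varphi(x|_{T'})$, where $T'\subset T$ and $\varphi:\mathbb R^{T'}\to\mathbb R$ is strongly convex with Lipschitz gradient.

**Theorem 2.** *Let $K$ be strictly positive definite, let $T$ be finite, and fix any $x^{(0)}$.*

*(a) If $\Lambda(T)<1$, then for every finite problem on $T$ and every sufficiently small constant step size, $f(x^{(k)})-f^*=\mathcal O(1/k)$.*

*(b) If $\Lambda(T)>1$, there are a weighted least squares problem on a subset of $T$ and constants $\bar\eta,\varepsilon>0$ such that $f(x^{(k)})\ge f^*+\varepsilon$ for all $k$, whenever all step sizes lie in $[0,\bar\eta]$.*

The proof is in Appendix B. When $\Lambda(T)=1$, multiplying the row and column of a maximizing $b$ by any factor above $1$ makes $\Lambda(T)>1$. So $\Lambda(T)<1$ is necessary and sufficient for a guarantee that survives small perturbations of the Gram matrix. Most standard kernels fail this test (see Appendix C).

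**Corollary 3.** *Let $\Omega$ have nonempty interior, and let $K(s,t)=p(|s-t|)$ be strictly positive definite with $p(0)=1$. Then $\Lambda(T)>1$ for some $T$ in each of the following cases:*

*(a) $1-p(h)\sim ch^\gamma$ as $h\downarrow0$, with $c>0$ and $\gamma>1$, as for the Gaussian kernel;*

*(b) $d\ge2$.*

**General convex objectives.** Theorem 2 suggests using a rough kernel such as the Laplace kernel. Our main theorem shows that this does not suffice.

**Theorem 4.** *Let $\Omega$ contain a line segment. For every kernel $K$ and every $x^{(0)}$, there are a smooth convex $f\ge0$ and an $\varepsilon>0$ such that:*

*(a) $f=0$ on a nonempty open set of strictly positive functions;*

*(b) $f(x^{(k)})\ge\varepsilon$ for all $k$, for every sequence of step sizes in $[0,1]$.*

The proof is in Appendix D. Rescaling $f$ gives the same result for any other bound on the step sizes. If $K$ is universal, (a) provides minimizers of the form $x^{(0)}e^u$ with $u\in\mathcal H_K$, so there is no approximation error.

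The construction holds the estimate nearly fixed at a point $o$ and lowers it, in turn, at points $z_1,z_2,\ldots$ approaching $o$. Each fall pulls down the value at one fixed point $b$. Convex terms that act as timers delay each fall until the previous one is nearly complete, so the effects at $b$ add up. The value at $b$ then decays so fast that the total restoring force on it is finite.

## 3 Consequences for Point Process Estimation

We now take the Sobolev kernel, which Yang et al. [2019] use for Hawkes processes. It lies exactly on the threshold of Theorem 2. Define $\mathrm{Tower}(0)=1$ and $\mathrm{Tower}(j+1)=2^{\mathrm{Tower}(j)}$.

Let $\beta=2^{-18}$ and $B=(1-\beta,1]$. Let $\mu$ be either Lebesgue measure on $[0,1]$ or the uniform distribution on $\{1/n,2/n,\ldots,1\}$, where $n\ge1/\beta$ is a power of two. In this section $f$ need only be defined on nonnegative functions.

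**Theorem 5.** *Let $K(s,t)=1+\min\{s,t\}$, $x^{(0)}\equiv1$ and $\eta_k\in[0,1]$. Suppose that whenever $0\le x\le3$, the measure $\mathrm Df(x)$ has a $\mu$-density $\nabla f(x)$ with*

$$\nabla f(x)\ge1\ \text{ off }B,\qquad-32\le\nabla f(x)\le-1\ \text{ on }B.\tag{3}$$

*Then $f(x^{(k)})\ge f^*+\beta/4$ for all $k$ in the Lebesgue case, and for all $k<\mathrm{Tower}(n/4)$ on the grid.*

The proof is in Appendix E.

**Example 3** (Least squares). Condition (3) holds for $f(x)=\frac12\int(x-y)^2\mathrm d\mu$, with $y=4$ on $B$ and $y=-1$ elsewhere. This problem has condition number one in $\mathcal L_2(\mu)$.

**Example 4** (A Hawkes triggering function). Let a unit-rate Poisson component excite a second component, which has base intensity $1$, through $y^*=27\cdot\mathbf 1_B$. The lags of the exciting events form a unit-rate Poisson process $\Pi$ on $[0,1]$. Put $\lambda_x=1+\sum_{s\in\Pi}x(s)$. The expected negative log-likelihood per unit time, with an $\mathcal L_1$ penalty, is

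$$f(x)=\mathbb E[\lambda_x-\lambda_{y^*}\log\lambda_x]+2\int_0^1x(s)\,\mathrm ds.$$

The Mecke formula gives

$$\nabla f(x)(s)=3-\mathbb E\,\frac{\lambda_{y^*}+y^*(s)}{\lambda_x+x(s)}.$$

Let $0\le x\le3$. Off $B$, the expectation is at most $1+27\beta\le2$. On $B$, it is at most $29$, and at least $28/7$ by Jensen's inequality. Hence (3) holds, and iteration (1) never minimizes this likelihood.

## 4 A Globally Convergent Alternative

Iteration (1) damps upward and downward corrections equally where the estimate is small. Algorithm 1 suppresses only the downward ones. It applies, separately at each point, a scalar constraint reduction from online learning [Cutkosky and Orabona, 2018, Cutkosky, 2020]. The losses $f_k$ are convex on nonnegative functions and may change arbitrarily with $k$.

**Algorithm 1** One-Sided Kernel Descent

1. Set $u^{(0)}=0$. For $k=0,1,\ldots$, repeat steps 2–4.
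2. Output $x^{(k)}=\max\{u^{(k)},0\}$.
3. Obtain a subgradient of $f_k$ at $x^{(k)}$, with Jordan decomposition $\gamma_k=\gamma_k^+-\gamma_k^-$.
4. Set $u^{(k+1)}=u^{(k)}-\eta_kK\big(\mathbf 1_{\{u^{(k)}>0\}}\gamma_k^+-\gamma_k^-\big)$.

**Theorem 6.** *(a) If $\|\gamma_k\|\le\Gamma$ and $\eta_k=R/(\Gamma\sqrt{\kappa N})$, then every nonnegative $y\in\mathcal H_K$ with $\|y\|_K\le R$ satisfies*

$$\sum_{k<N}\big(f_k(x^{(k)})-f_k(y)\big)\le R\Gamma\sqrt{\kappa N}.$$

*(b) Let $K$ be universal, and let $f_k=f$ have a derivative that is bounded on bounded sets of nonnegative functions. With $\eta_k^{-1}=(k+1)\max\{1,\|\gamma_k\|\}$, we have $\inf_kf(x^{(k)})=f^*$.*

The proof is in Appendix F. Part (a) matches the standard bound for gradient descent with exact RKHS projections. For universal kernels, part (b) covers every objective constructed in this paper.

## 5 Conclusion

No choice of kernel lets entropic pseudo mirror descent inherit the global guarantee of convex optimization. On finite strongly convex problems the threshold is $\Lambda=1$, and in general a one-sided update restores convergence.

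These results are consistent with the conditional theorems of Yang et al. [2019]. They do not assert failure for the Poisson likelihood without a base rate, which is convex in $\log x$. We leave open the general boundary case $\Lambda(T)=1$, the unpenalized well-specified Hawkes likelihood, and other mirror maps.

# Appendix

Throughout, $c,C>0$ are constants independent of $k$ that may change from line to line.

## A A Descent Lemma

**Lemma 7.** *Suppose $\mathrm DF$ is bounded by $C$ and is $C$-Lipschitz on every unit ball of $C(\Omega)$ centered in $\{F\le F(0)\}$. If all $\eta_k\le1/(\kappa C)$, then*

$$F(\theta^{(k+1)})\le F(\theta^{(k)})-\tfrac12\eta_k\|g^{(k)}\|_K^2.$$

*Proof.* For $g=K\,\mathrm DF(\theta)$ we have $\|g\|_\infty\le\kappa C$, $\|g\|_\infty^2\le\kappa\|g\|_K^2$ and $[\mathrm DF(\theta)](g)=\|g\|_K^2$. Apply Taylor's inequality and induct on $k$. ∎

## B Proof of Theorem 2

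### B.1 Convergence when $\Lambda(T)<1$

Since $\Lambda$ is monotone in $T$, assume $T'=T$ and regard the iterates as vectors in $\mathbb R^T$. Put $\gamma_i=x_i\partial_i\varphi(x)$. Sublevel sets of $\varphi$ are bounded, so Lemma 7 gives

$$\varphi(x^{(k+1)})\le\varphi(x^{(k)})-c|\gamma^{(k)}|^2.$$

Hence $\gamma^{(k)}\to0$ and $x^{(k+1)}-x^{(k)}\to0$. Every limit point minimizes $\varphi$ on the coordinate subspace given by its support. There are finitely many such points, so $x^{(k)}$ converges to one of them, $\bar x$. Put $a=\nabla\varphi(\bar x)$, so that $a_i\bar x_i=0$.

**Rates.** Let $e_k=\varphi(x^{(k)})-\varphi(\bar x)\ge0$. By convexity,

$$e_k\le\sum_i\gamma_i^{(k)}\big(1-\bar x_i/x_i^{(k)}\big)\le C|\gamma^{(k)}|.$$

Thus $e_{k+1}\le e_k-ce_k^2$, which gives $e_k\le C/k$ and $\sum_{l\ge k}|\gamma^{(l)}|^2\le C/k$. By Cauchy–Schwarz, $\sum_{l=k}^{2k}|\gamma^{(l)}|\le C$. Therefore

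$$|\theta^{(l)}-\theta^{(k)}|\le C(1+\log(l/k)),\qquad l\ge k\ge1.\tag{4}$$

Also, some $l\in[k,2k]$ has $|\gamma^{(l)}|\le C/k$. If $a_i\ne0$, this gives $x_i^{(l)}\le C/k$, and then $x_i^{(k)}\le C/k$ by (4). Strong convexity now yields

$$c|x^{(k)}-\bar x|^2\le e_k-\langle a,x^{(k)}-\bar x\rangle\le C/k.$$

Set $\alpha_i=0$ if $\bar x_i>0$, $\alpha_i=1$ if $a_i\neq0$, and $\alpha_i=1/2$ otherwise. Since $\nabla\varphi$ is Lipschitz, every $i$ with $\alpha_i>0$ satisfies

$$k^{\alpha_i}x_i^{(k)}\le C,\qquad|\gamma_i^{(k)}|\le\frac Ck\,k^{\alpha_i}x_i^{(k)}.\tag{5}$$

**Identifying the limit.** It remains to show $a\ge0$, since $\bar x$ is then optimal. We take a fluid limit, as in queueing theory [Dai, 1995], in logarithmic time.

By (4) and the Arzelà–Ascoli theorem, the functions $s\mapsto-\theta^{(\lfloor e^{Ns}\rfloor)}/N$ converge uniformly on $[0,1]$, along a subsequence $N\to\infty$, to a Lipschitz function $u$ with $u(0)=0$. The rescaled charges converge to $m=K_T^{-1}u$, where $K_T$ is the Gram matrix. We have $u_i(s)\ge\alpha_is$, and $u_i\equiv0$ if $\alpha_i=0$.

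Let $s\in(0,1)$ be a point of differentiability. If $u_i(s)=\alpha_is$, then $u_i'(s)=\alpha_i$. If $u_i(s)>\alpha_is$, then $k^{\alpha_i}x_i^{(k)}\le e^{-cN}$ for large $N$ and $(\log k)/N$ near $s$. In that case (5) gives $m_i'(s)=0$.

Suppose $a_b<0$. Then $\gamma_b^{(k)}<0$ eventually, so $m_b'\le0$. Let $S=\{i\ne b:u_i(s)=\alpha_is\}$. The vector $m'(s)$ is supported on $S\cup\{b\}$, so Definition 1 gives

$$u_b'(s)=\sum_{i\in S}w_i(b,S)\alpha_i+K_b^S(b)\,m_b'(s)\le\Lambda(T).$$

Integrating gives $u_b(1)<1$, which contradicts $u_b(1)\ge\alpha_b=1$. ∎

### B.2 Failure when $\Lambda(T)>1$

Choose $b,S$ attaining $\Lambda(T)$. Put $S_+=\{s:w_s(b,S)>0\}$ and $\rho=\min\{\Lambda(T),2\}$. Define

$$F_0(\theta)=\delta\sum_{s\in S_+}\Big(\xi(s)+\tfrac12\xi(s)^2\Big)+\frac12\sum_{s\in S\setminus S_+}(\xi(s)-1)^2,$$

with $\delta$ chosen so that $F_0(0)=1/8$. Consider the conditions

$$F_0\le1/8,\qquad K_b^S(b)\,|M(\{b\})|\le1.\tag{6}$$

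Under (6), $\xi\in[1/2,3/2]$ on $S\setminus S_+$ and $\xi\le F_0/\delta$ on $S_+$. Termwise comparison gives $\|\nabla_\theta F_0\|_1\ge F_0$. If the charge is supported on $S\cup\{b\}$, then (2) also gives $\xi(b)\le C_1F_0^\rho$ for a constant $C_1$. Take

$$F=F_0+\tfrac12\delta'(\xi(b)-C_1-1)^2.$$

As a function of $x$, this is weighted least squares up to a constant, and $f^*=0$.

We prove (6) by induction. While it holds, the $\theta$-derivative of the last term has size at most $C\delta'F_0^\rho\le C\delta'\|\nabla_\theta F_0\|_1$. The Gram matrix $K_S$ is positive definite, and $F_0$ has bounded first and second derivatives near $\{F_0\le1/8\}$. So for small $\delta'$ and $\bar\eta$, Taylor's inequality gives

$$F_0^{(k+1)}\le F_0^{(k)}-c\eta_k(F_0^{(k)})^2,$$

with $c$ independent of $\delta'$. Since $1<\rho\le2$,

$$|M^{(k+1)}(\{b\})|\le C\delta'\sum_{l\le k}\eta_l(F_0^{(l)})^\rho\le C\delta'\int_0^1t^{\rho-2}\,\mathrm dt.$$

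For small $\delta'$ this closes the induction. Thus $\xi^{(k)}(b)\le C_1$ and $f(x^{(k)})\ge\delta'/2$ for all $k$. ∎

## C Proof of Corollary 3

(a) Take collinear points at positions $0,h,2h$, with $S=\{0,h\}$ and $b=2h$. The weight of $h$ is

$$\frac{p(h)(1-p(2h))}{1-p(h)^2}\longrightarrow2^{\gamma-1}>1\qquad(h\downarrow0).$$

(b) Suppose $\Lambda(T)\le1$ for all $T$. Choose $h_0$ so that $\Omega$ contains a disc of radius $h_0$ and $p>0$ on $[0,2h_0]$. Let $S$ be a regular $N$-gon of radius $h\le h_0$ with center $b$. By symmetry its weights are equal, so

$$p(h)\le\frac1N\sum_{j<N}p\big(2h\sin(\pi j/N)\big).$$

Letting $N\to\infty$ gives $p(h)\le\mathbb E\,p(2h\sin\omega)$, with $\omega$ uniform on $[0,\pi]$.

Run the random walk $\log h_j$ from $\log h$, with independent steps distributed as $\log(2\sin\omega)$, until it exceeds $\log h_0$. The steps are nondegenerate and have mean zero, so the walk stops almost surely, with $h_j\in[h_0,2h_0]$. The stopped process $p(h_j)$ is a bounded submartingale. Hence $p(h)\le\max_{[h_0,2h_0]}p<1$ for all $0<h\le h_0$. This contradicts continuity at $0$. ∎

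## D Proof of Theorem 4

### D.1 Reductions

It suffices to find a smooth convex $\tilde f$ and $\bar\eta,\varepsilon_0>0$ such that $\tilde f^*=0$ and $\tilde f(x^{(k)})\ge\varepsilon_0$ along every run with steps in $[0,\bar\eta]$. Indeed, let $\chi$ be convex with Lipschitz derivative, equal to zero on $(-\infty,\varepsilon_0/3]$, and of slope one on $[2\varepsilon_0/3,\infty)$. Put $f=\bar\eta\,\chi(\tilde f)$. By induction, the run for $f$ with steps $\eta_k$ equals the run for $\tilde f$ with steps $\bar\eta\eta_k$. Moreover, $f$ vanishes on the nonempty open set $\{x>0:\tilde f(x)<\varepsilon_0/3\}$.

If $K$ is not strictly positive definite, then $\sum_sa_sK_s=0$ for some finitely supported $a\neq0$. All iterates then satisfy $\sum_sa_s\theta(s)=0$. So $\tilde f=\sum_{s:a_s\ne0}(\xi(s)-e^{a_s})^2$ works.

If $\Lambda(T)>1$ for some $T$, Appendix B.2 supplies $\tilde f$. We may therefore assume that $K$ is strictly positive definite and that all kriging weights are at most $1$.

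### D.2 A Technical Lemma

Fix $r=15$ and $W=1000$. Let $Q$ be a sufficiently large absolute constant, and put $L=\log Q$ and $\tau=Q^{-13}$. Choose a segment $I\subset\Omega$ so short that $0<\max K\le(1+1/Q)\min K$ on $I\times I$.

Fix $b\in I$, and let $o\in I$ minimize $\varrho(z)=K(b,z)/\sqrt{K(z,z)}$. By the strict Cauchy–Schwarz inequality, $o\ne b$. For $y,z\in I$, define

$$G(y,z)=K(y,z)-\frac{K(y,o)K(o,z)}{K(o,o)},\qquad q(y,z)=\frac{G(y,z)}{G(z,z)}\quad(z\ne o).$$

**Lemma 8.** *We have $-1/Q\le q(y,z)\le1$ and $q(b,z)\ge1/3$.*

*Proof.* The number $q=q(y,z)$ is the weight $w_z(y,\{z,o\})$. Let $w$ be the weight of $o$. Both are at most $1$. The identity $K(y,o)=qK(z,o)+wK(o,o)$ gives

$$q\ge\frac{K(y,o)-K(o,o)}{K(z,o)}\ge-\frac1Q.$$

For $y=b$, put $\tilde q=q\sqrt{K(z,z)}$, $\tilde w=w\sqrt{K(o,o)}$ and $\sigma=K(z,o)/\sqrt{K(z,z)K(o,o)}\in(0,1)$. Then $\varrho(z)=\tilde q+\sigma\tilde w$ and $\varrho(o)=\sigma\tilde q+\tilde w$. The choice of $o$ gives $\tilde q\ge\tilde w$, so $0<\varrho(z)\le(1+\sigma)\tilde q$. Therefore $q\ge K(b,z)/(2K(z,z))\ge1/3$. ∎

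Since $G(o,o)=0$, the intermediate value theorem gives points $z_j\in I$, $j\ge1$, with

$$R_j:=G(z_j,z_j)=Q^{-j}G(b,b).$$

By Lemma 8 and the symmetry of $G$,

$$q(z_i,z_i)=1,\qquad q(z_i,z_j)\in[-1/Q,1]\ \ (j>i),\qquad|q(z_i,z_j)|\le Q^{j-i}\ \ (j<i).\tag{7}$$

### D.3 The Objective

Let $\psi=0$ on $(-\infty,\tau]$, let $\psi'=1$ on $[2\tau,\infty)$, and let $\psi'$ be linear in between. Then $\psi$ is convex, and $t-2\tau\le\psi(t)\le t\psi'(t)\le t$ for $t\ge0$. Write $\xi_j=\xi(z_j)$ and define

$$v_n=W^{-n}\big[Q^{-1}\psi(\xi_n)+\psi(\xi_{n+r})\big],\qquad\Psi(v)=\frac12\min_{E\ge0}\Big\{E^2+\sum_{n\ge1}(v_n-E)_+^2\Big\}.$$

In $v_n$, the point $z_n$ is the one that falls, and $z_{n+r}$ is its timer.

The function $\Psi$ is half the squared distance in $\ell_2\times\mathbb R$ from $(v,0)$ to the closed convex cone $\{(u,E):u_n\le E\text{ for all }n\}$. It is therefore convex with Lipschitz gradient. From now on $E$ denotes the minimizer. The gradient of $\Psi$ is $\pi_n=(v_n-E)_+\ge0$, and the first-order condition gives

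$$E=\sum_n\pi_n,\qquad\text{hence}\quad E\ge v_n/2\ \text{ for all }n.\tag{8}$$

Call $n$ *active* if $\pi_n>0$. Only finitely many indices are active at any $x$.

With $\delta=1/250$ and $\delta'\in(0,\delta]$ to be chosen last, set

$$\tilde f(x)=\frac12(\xi(o)-1)^2+\delta\Psi(v)+\delta\sum_j2^{-j}(\xi_j-8)_+^2+\frac{\delta'}2(\xi(b)-4)^2.$$

This function is smooth. It is convex because $\Psi$ is nondecreasing in each coordinate. To see that $\tilde f^*=0$, take a continuous $0\le\xi\le4$ with $\xi(o)=1$, $\xi(b)=4$ and $\xi_1=\dots=\xi_J=0$, and let $J\to\infty$.

We call the third term the *safeguard*. Let $F$ correspond to $\tilde f$, so that $F(0)\le5\delta=1/50$. Within unit distance of $\{F\le F(0)\}$, the quantities $\xi(o)$, $\sum_j2^{-j}\xi_j^2$ and $\delta'\xi(b)^2$ are bounded uniformly in $\delta'$. The first two derivatives of $\psi(e^\theta)$ are at most $3e^\theta$. Hence $\theta\mapsto v\in\ell_2$ is bounded there, with a bounded derivative that is Lipschitz on unit balls.

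Lemma 7 therefore applies for steps up to some $\bar\eta$ independent of $\delta'$. It gives $|\xi(o)-1|\le1/5$, and so $|\theta(o)|\le1/4$, throughout the run.

### D.4 The Main Proof

Put $m_j=R_jM(\{z_j\})$ and $\bar m=\sum_jm_j$. These are nonnegative and nondecreasing in $k$. Decrease $\bar\eta$, independently of $\delta'$, so that $\bar m$ grows by at most $1$ per step. At step $k$, an active index $n$ adds

$$\eta_k\delta\pi_nW^{-n}Q^{-1}R_n\xi_n\psi'(\xi_n)\ \text{ to }m_n,\qquad\eta_k\delta\pi_nW^{-n}R_{n+r}\xi_{n+r}\psi'(\xi_{n+r})\ \text{ to }m_{n+r}.\tag{9}$$

The only other contributions to the $m_j$ come from the safeguard.

Let $k_0\le\infty$ be the first $k$ at which $G(b,b)|M^{(k)}(\{b\})|>1/2$. For $k<k_0$, identity (2) with $S=\{o\}$ and the bound $|G(z_j,b)|\le G(b,b)$ give

$$\Big|\theta(y)+\sum_jq(y,z_j)m_j\Big|\le1,\qquad y\in\{b,z_1,z_2,\dots\}.\tag{10}$$

Let $n_k$ be the largest index active in steps $0,\dots,k$, and put $n_{-1}=0$. Steps 1–3 concern times $k<k_0$.

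**Step 1: the scales are separated.** Let $A=26L+4$. We show by induction that at time $k$, with $n=n_{k-1}$,

$$m_j\le A\,2^{n+r-j}\ \text{ for all }j,\qquad m_j=0\ \text{ for }j>n+r.\tag{11}$$

This is trivial at $k=0$. Assume it at time $k$. Summing geometric series gives

$$\sum_{j<i}Q^{j-i}m_j+Q^{-1}\sum_{j>i}m_j\le\epsilon_i:=\frac{4A}{Q}\,2^{n+r-i}.$$

By (7) and (10),

$$-1-\epsilon_i-\sum_{j\ge i}m_j\le\theta(z_i)\le1+\epsilon_i-m_i.$$

For large $Q$ we have $4A2^{2r}\le Q$, and therefore

$$-2-\sum_{j\ge i}m_j\le\theta(z_i)\le2-m_i\qquad\text{for }i\ge n_{k-1}-r.\tag{12}$$

For these indices $\xi_i\le e^2<8$, so the safeguard does not charge them. Hence step $k$ charges only indices $i\le n_k+r$.

If it charges $z_i$, then $\xi_i>\tau$, so $m_i\le13L+1+\epsilon_i$ before the step. After the step, $m_i\le A/2+\epsilon_i\le A2^{n_k+r-i}$. This proves (11) at time $k+1$.

**Step 2: the timers carry little charge.** Let $n=n_k$. The index $n+1$ is inactive, and $\xi_{n+r+1}\ge e^{-2}$ by (11) and (12). So at step $k$,

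$$E\ge v_{n+1}\ge W^{-n_k-1}/10.\tag{13}$$

We claim that

$$m_j^{(k+1)}\le C_0:=3+\log(20W^r)\qquad\text{for }j>n_k.\tag{14}$$

Suppose $m_j$ increases at a step $l\le k$. Since $j>n_l$, the cause is the active index $i=j-r>n_l-r$. From $v_i>E$ and (13),

$$Q^{-1}\xi_i+\xi_j\ge W^{-r}/10.$$

Since $\xi_i\le e^2$ and $Q$ is large, $\xi_j\ge W^{-r}/20$. By (12), $m_j\le C_0-1$ before that step. This proves (14).

**Step 3: each completed stage leaves a large charge.** Let $n=n_{k-1}$. Suppose that an index $n'>n$ with $n'\ge2$ is active at step $k$, and put $j=n'-1+r$. By (8) and (12),

$$\tfrac12W^{1-n'}\psi(\xi_j)\le\tfrac12v_{n'-1}\le E<v_{n'}\le2e^2W^{-n'}.$$

Thus $\xi_j\le4e^2/W+2\tau<e^{-3}$. Now $j\ge n+r$, and there is no charge beyond index $n+r$. So (12) forces $j=n+r$ and $m_{n+r}>1$. In particular, $n'=n+1$.

All of $m_{n+r}$ was contributed by the index $n$, at steps $l<k$ with $n_l=n$. Suppose that $m_n^{(k)}<12L$. At each of those steps, (12) and (14) give, for large $Q$,

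$$\theta(z_n)\ge-2-12L-rC_0\ge1-13L.$$

Hence $\xi_n\ge e\tau$ and $\psi'(\xi_n)=1$, while $\xi_{n+r}\le e^2$. The first increment in (9) is then at least

$$Q^{r-1}\,\frac{e\tau}{e^2}=\frac Qe$$

times the second. Summing gives $m_n^{(k)}\ge Q/e>12L$, a contradiction.

So $n_k$ increases by at most one per step, and $m_n\ge12L$ once the index $n+1$ has been active. Consequently

$$\bar m^{(k)}\ge12L(n_k-1).\tag{15}$$

**Step 4: the point $b$ never recovers.** Sum (9) over the active indices and use $t\psi'(t)\ge\psi(t)$. For $k<k_0$,

$$\bar m^{(k+1)}-\bar m^{(k)}\ge\eta_k\delta R_{n_k+r}\sum_n\pi_nv_n\ge\eta_k\delta R_{n_k+r}E^2\ge c\eta_kQ^{-2n_k}\ge c\eta_ke^{-\bar m^{(k)}/6}.$$

The last three inequalities use (8), then (13) with $Q\ge W^2$, and then (15).

On the other hand, Lemma 8 and (10) give $\xi^{(k)}(b)\le e^{1-\bar m^{(k)}/3}$. Since the increments of $\bar m$ are at most $1$,

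$$\sum_{k<k_0}\eta_k\xi^{(k)}(b)\le C\sum_{k<k_0}\big(\bar m^{(k+1)}-\bar m^{(k)}\big)e^{-\bar m^{(k)}/6}\le C_2.$$

The constant $C_2$ depends on neither $\delta'$ nor the step sizes.

If $k_0$ were finite, we would have $|M^{(k_0)}(\{b\})|\le4\delta'C_2$. Choosing $\delta'\le\min\{\delta,\,1/(8C_2G(b,b))\}$ contradicts the definition of $k_0$. Hence $k_0=\infty$. It follows that $\xi^{(k)}(b)\le e$ and $\tilde f(x^{(k)})\ge\delta'/2$ for all $k$. ∎

## E Proof of Theorem 5

The argument is a discrete analogue of the interior bounds of Keller [1957] and Osserman [1957].

We show by induction on $k$, within the stated range, that $M^{(k)}$ is nonnegative off $B$, nonpositive on $B$, and satisfies $|M^{(k)}(B)|\le1/2$. Assume this at all times $l<k$. Put $U^{(l)}=K(\mathbf 1_{B^c}M^{(l)})$, which is nonnegative and nondecreasing in $t$. Since $0\le K\le2$,

$$e^{-U^{(l)}}\le x^{(l)}\le e^{1-U^{(l)}}\le e.$$

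So (3) applies at these steps, and $M^{(k)}$ has the required signs.

For $l\le k$, define $Y^{(l)}(t)=\sum_{i<l}\eta_ie^{-U^{(i)}(t)}$. This function is nonincreasing in $t$ and grows by at most $1$ per step. By (3), $M^{(l)}\ge Y^{(l)}\mu$ off $B$.

Take $0\le t-h<t\le1/2$, with $t$ and $h$ multiples of $1/n$ in the grid case, and put $\lambda=h^2/2$. Then

$$U^{(l)}(t)-U^{(l)}(t-h)\ge\int_{(t-h,t]}(s-t+h)\,Y^{(l)}(s)\,\mu(\mathrm ds)\ge\lambda Y^{(l)}(t).$$

Using $e^a-1\le2a$ on $[0,1]$, we obtain

$$Y^{(k)}(t-h)\ge\sum_{l<k}\big(Y^{(l+1)}(t)-Y^{(l)}(t)\big)e^{\lambda Y^{(l)}(t)}\ge\frac{e^{\lambda Y^{(k)}(t)}-1}{2\lambda}.\tag{16}$$

Suppose $Y^{(k)}(1/2)\ge1024$. Set $t_0=1/2$, $h_0=1/8$ and $t_{j+1}=t_j-h_j$. Let $h_{j+1}=h_j/2$ in the Lebesgue case, and $h_{j+1}=\max\{h_j/2,1/n\}$ on the grid. Then $t_j\ge0$ for all $j$ in the first case, and for $j\le n/4$ in the second.

The numbers $Z_j=\frac12h_j^2Y^{(k)}(t_j)$ satisfy $Z_0\ge8$ and, by (16),

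$$Z_{j+1}\ge(e^{Z_j}-1)/8\ge2^{Z_j}.$$

Thus $k\ge Z_j\ge\mathrm{Tower}(j)$ for all these $j$, which is impossible in the stated range.

Hence $Y^{(k)}<1024$ on $B$, and $|M^{(k)}(B)|\le32e\cdot1024\beta<1/2$. This closes the induction and shows that $x^{(k)}\le e$.

Finally, let $\phi$ be continuous with $0\le\phi\le\mathbf 1_B$. By (3), adding $(3-e)\phi$ to $x^{(k)}$ lowers $f$ by at least $(3-e)\int\phi\,\mathrm d\mu$. Taking the supremum over $\phi$ gives $f(x^{(k)})-f^*\ge(3-e)\beta\ge\beta/4$. ∎

## F Proof of Theorem 6

Let $\tilde\gamma_k=\mathbf 1_{\{u^{(k)}>0\}}\gamma_k^+-\gamma_k^-$. For $y\ge0$,

$$f_k(x^{(k)})-f_k(y)\le\int(x^{(k)}-y)\,\mathrm d\gamma_k\le\int(u^{(k)}-y)\,\mathrm d\tilde\gamma_k.$$

Indeed, the two integrals agree on $\{u^{(k)}>0\}$. On the complement, the first is at most $\int y\,\mathrm d\gamma_k^-$ and the second is at least this.

For $y\in\mathcal H_K$, the last integral equals $\langle u^{(k)}-y,K\tilde\gamma_k\rangle_K$, and $\|K\tilde\gamma_k\|_K^2\le\kappa\|\gamma_k\|^2$. Expanding $\|u^{(k+1)}-y\|_K^2$ and summing gives

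$$\frac12\|u^{(N)}-y\|_K^2+\sum_{k<N}\eta_k\big(f_k(x^{(k)})-f_k(y)\big)\le\frac12\|y\|_K^2+\frac\kappa2\sum_{k<N}\eta_k^2\|\gamma_k\|^2.\tag{17}$$

Part (a) follows by substituting the step size.

For (b), universality makes the nonnegative elements of $\mathcal H_K$ dense among nonnegative continuous functions. If the claim failed, some such $y$ and some $\varepsilon>0$ would satisfy $f(x^{(k)})\ge f(y)+\varepsilon$ for all $k$. The right side of (17) is bounded in $N$. So the $u^{(k)}$ are bounded and $\sum_k\eta_k<\infty$. But bounded $u^{(k)}$ give bounded $\gamma_k$, which forces $\sum_k\eta_k=\infty$. This contradiction proves (b). ∎
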